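# Sharp Approximation Rates for Sparse and Dense Recurrent Neural Networks with Lagged Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the cost of approximating a hierarchical interaction model by a ReLU recurrent neural network (RNN) depends on the times at which its covariates arrive. When no covariate is repeated and the depth is at least logarithmic, we determine the optimal error jointly in the width, the depth, the number of nonzero weights and all lags, up to logarithmic factors. For sparse RNNs (SRNNs) of unrestricted width we also allow repeated covariates, and the rate is then governed by bipartite matching numbers. No constant depends on the time horizon. It follows that a dense RNN can need the square of the number of weights that suffices for an SRNN of the same depth, a gap that does not occur for feedforward networks on these models. We also determine how far an RNN can be pruned while retaining the minimax rate in quantile regression with exponentially β-mixing data.

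## 1 Introduction

Sparsity has little effect on the approximation rates of feedforward neural networks (FNNs). Schmidt-Hieber [2020] obtained optimal estimation rates for compositional functions with sparse networks, and Kohler and Langer [2021] obtained them with fully connected ones. Up to logarithms, the best error with $s$ weights and depth $L$ is $(sL)^{-\gamma}$ in either case, where $\gamma$ is the dimension-adjusted smoothness [Bartlett et al., 2019, Lu et al., 2021].

The existing theory of RNNs suggests the same picture. For a fixed horizon $N$, Kohler and Krzyżak [2020] analyzed recursively defined targets. Jiao et al. [2024] converted RNNs and FNNs into one another and derived nearly matching bounds for Hölder functions. Yu et al. [2025] extended the conversion to sparse networks, and showed that RNNs and SRNNs attain the same quantile regression (QR) rate in hierarchical interaction models. These rates absorb $N$ into constants, so they do not distinguish a covariate that has just arrived from one seen long ago. In experiments, however, large sparse RNNs can outperform dense RNNs with equally many weights [Kalchbrenner et al., 2018].

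A second line of work uses running time in place of depth [Koiran and Sontag, 1998, Zhang et al., 2023, Abadie et al., 2026]. The closest result is due to Huang et al. [2026]: an RNN of fixed width that receives all $d$ arguments of a $\beta$-Hölder function at once has optimal error $(1+t)^{-\beta/d}$ after $t$ steps. Their bound is free of logarithms and holds at all times with one network, which we do not attempt. We study networks of arbitrary size whose inputs arrive at different times. Such a network must keep, in its state, a description of the function that remains to be evaluated. Neurons and weights then become separate resources.

**Model.** As in Yu et al. [2025], let $\{(\mathbf x_t,y_t)\}$ be stationary, with $\mathbf x_t\in[0,1]^d$, and let
$$y_t=f_0(\mathbf x_{t-N+1},\dots,\mathbf x_t)+\xi_t,\qquad \mathbb P(\xi_t\le0\mid \mathbf x_{t-N+1},\dots,\mathbf x_t)=\tau .$$
The law of a window is denoted by $\Pi$. In a window $x=(\mathbf x^{(1)},\dots,\mathbf x^{(N)})$, the coordinates of $\mathbf x^{(t)}$ have *lag* $N-t$.

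**Example** (One current and one seasonal covariate)**.** Let $d=1$ and $f_0(x)=g(x^{(N)},x^{(N-a)})$, with $g$ Lipschitz and $a\ge1$. Consider networks of logarithmic depth and ignore logarithmic factors. We show that accuracy $\varepsilon$ costs an SRNN $\varepsilon^{-1}+\varepsilon^{-2}/a$ nonzero weights, whereas it costs a dense RNN $\varepsilon^{-2}$ weights for every $a$.

**Contributions.**

- We give an explicit rate $\delta(W,L,s)$ and prove that it is a lower bound for every hierarchical interaction model and every placement of the lags. It is attained for all widths and sparsities when no covariate is repeated, and for all models when the width is unrestricted. These statements hold up to logarithms, and the upper bounds require at least logarithmic depth.
- We deduce the exact exponents for the sizes of dense and sparse RNNs, including a quadratic separation. We also show that a QR estimator attains the minimax rate with the smallest networks that the lower bound permits.

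**Notations.** We write $[N]=\{1,\dots,N\}$ and $\sigma(z)=\max\{z,0\}$. Floors and ceilings have their usual meaning. A number *has $b$ digits* if it is a multiple of $2^{-b}$ of magnitude at most $2^b$. Unless stated otherwise, constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$, $K$, and the shape and smoothness parameters of the tree in Definition 1. They never depend on $N$ or on the lags.

## 2 Methodologies

### 2.1 RNNs and SRNNs

An RNN of width $W$ and depth $L$ computes
$$\mathbf h_0^{(t)}=P\mathbf x^{(t)},\qquad \mathbf h_l^{(t)}=\sigma\big(A_l\mathbf h_l^{(t-1)}+B_l\mathbf h_{l-1}^{(t)}+\mathbf c_l\big)\in\mathbb R^W,\qquad \mathbf h_l^{(0)}=\mathbf 0,\quad l\in[L],$$
and predicts the scalar $Q\mathbf h_L^{(N)}$. The class $\mathcal{RNN}(W,L,K)$ consists of the prediction functions of networks with $|Q\mathbf h_L^{(t)}|\le K$ for all inputs and all $t$. The class $\mathcal{SRNN}(W,L,K,s)$ further requires that $P$, $Q$ and all $A_l,B_l,\mathbf c_l$ have at most $s$ nonzero entries in total. We call these entries weights. Both classes are those of Yu et al. [2025].

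A dense RNN is the case $s\asymp W^2L$, and a network with $s<L$ is constant. The range of interest is therefore $L\le s\le W^2L$. The number of hidden neurons that are not identically zero is at most
$$U=\min\{s,WL\}.$$

### 2.2 Nonparametric quantile regression

**Assumption 1.** Given the window, $\xi_t$ has a density that is $l_0$-Lipschitz, is bounded by $\bar p$, and is at least $\underline p>0$ at zero.

Let $\mathcal F(W,L,s,b,q)$ consist of the functions in $\mathcal{SRNN}(W,L,K,s)$ that are realized with $b$-digit weights and depend on at most $q$ coordinates of $[0,1]^{d\times N}$. These coordinates are not specified in advance. With $\rho_\tau(z)=(\tau-\mathbb 1(z<0))z$, the estimator is
$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F(W,L,s,b,q)}\ \sum_{t=N}^n\rho_\tau\big(y_t-f(\mathbf x_{t-N+1},\dots,\mathbf x_t)\big).\tag{2.1}$$

## 3 Statistical Theory

### 3.1 Approximation error bounds

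Let $r$ be the largest integer strictly below $\beta$. The Hölder ball $\mathcal C_t^\beta(\mathbb R^t,K)$ contains the functions for which the sup norms of all derivatives of order at most $r$, together with the $(\beta-r)$-Hölder seminorms of those of order $r$, sum to at most $K$. We take $K\ge1$.

**Definition 1** (Hierarchical interaction model with lags)**.** Let $\mathsf T$ be a finite rooted tree whose root is not a leaf. Each internal node $v$ has $t_v$ children and a smoothness $\beta_v\ge1$. Each leaf is labelled by a coordinate of the window. Set $f_u(x)=x_i$ at a leaf $u$ with label $i$, and
$$f_v(x)=g_v\big((f_u(x))_{u\text{ child of }v}\big),\qquad g_v\in\mathcal C_{t_v}^{\beta_v}(\mathbb R^{t_v},K).$$
The class $\mathcal H(\mathsf T,K)$ consists of the functions obtained at the root. The tree is *simple* if its labels are distinct.

The model of Kohler and Langer [2021] and Yu et al. [2025] is a union of such classes.

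**Definition 2** (Matching profile)**.** For $0\le a<N$, join a child $u$ of $v$ to every coordinate of lag at most $a$ that labels a leaf in the subtree of $u$. Let $\kappa_v(a)$ be the size of a maximum matching in this bipartite graph. Put $\kappa_v=\kappa_v(N-1)$ and $\gamma=\min_v\beta_v/\kappa_v$.

In a simple tree, $\kappa_v(a)$ counts the arguments of $g_v$ that are still undetermined just before lag $a$ is read. In that case $\kappa_v=t_v$, and $\gamma$ is the usual intrinsic smoothness. Our rate is
$$\delta(W,L,s)=\max_{v,\,a:\ \kappa_v(a)\ge1}\ \min\Big\{\big(s(L+a)\big)^{-\beta_v/\kappa_v},\ \big(U(L+a)\big)^{-\beta_v/\kappa_v(a)}\Big\}.\tag{3.1}$$
Write $H_v(a)=\varepsilon^{-\kappa_v(a)/\beta_v}$, $H_v=\varepsilon^{-\kappa_v/\beta_v}$ and $H=\varepsilon^{-1/\gamma}$. Then $\delta(W,L,s)\le\varepsilon$ holds exactly when
$$\text{for all }v\text{ and }a:\qquad s(L+a)\ge H_v\quad\text{or}\quad U(L+a)\ge H_v(a).\tag{3.2}$$
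Informally, at lag $a$ the network can still decode about $L+a$ digits from each weight and each neuron. Either the weights describe all of $g_v$, or the neurons describe the part of $g_v$ that may still be needed.

**Theorem 1.** Let $\mathsf T$ be simple, $\varepsilon\in(0,1/2]$ and $\lambda=\lceil\log_2(1/\varepsilon)\rceil$. Suppose that the positive integers $W_0,L_0,s_0$ satisfy
$$\lambda\le L_0\le s_0\le W_0^2L_0,\qquad \delta(W_0,L_0,s_0)\le\varepsilon .$$
For every $f_0\in\mathcal H(\mathsf T,K)$ and every probability measure $\mu$ on $[0,1]^{d\times N}$, there is $f\in\mathcal{SRNN}(W,L,K,s)$ with $\|f-f_0\|_{L_2(\mu)}\le c_1\varepsilon$, where
$$W=c_2\lambda^2W_0,\qquad L=c_3L_0,\qquad s=c_4\lambda^2s_0.\tag{3.3}$$
On the cube, $f$ depends only on the labels of $\mathsf T$. Its weights have $b=\lceil c_5(\lambda+\log N+H/s_0)\rceil$ digits.

**Theorem 2.** If $W_0=s_0$, then Theorem 1 holds for every tree $\mathsf T$, with $\lambda^{13}$ in place of $\lambda^2$ in (3.3).

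For comparison, Theorem 2 of Yu et al. [2025] uses more than $2N$ layers and at least of order $N\varepsilon^{-1/\gamma}$ nonzero weights. The sizes in (3.3) contain no factor $N$, and long lags reduce them.

The converse requires that recent covariates are not determined by older ones.

**Assumption 2.** There is $\pi_0\in(0,1]$ such that, under $\mu$, the conditional law of each $\mathbf x^{(t)}$ given $\mathbf x^{(1)},\dots,\mathbf x^{(t-1)}$ is at least $\pi_0$ times Lebesgue measure on $[0,1]^d$.

**Theorem 3.** Let Assumption 2 hold and put $\bar\beta=\max_v\beta_v$. For every tree $\mathsf T$ and all $W,L,s\ge1$, with $\delta=\delta(W,L,s)$,
$$\sup_{f_0\in\mathcal H(\mathsf T,K)}\ \inf_{f\in\mathcal{SRNN}(W,L,K,s)}\|f-f_0\|_{L_2(\mu)}\ \ge\ \frac{c_6\,\delta}{\log^{\bar\beta}(2/\delta)} .$$
Here $c_6>0$ also depends on $\pi_0$, and the weights are arbitrary real numbers.

When $N\lesssim L$, the rate (3.1) reduces to $\delta\asymp(sL)^{-\gamma}$, or $(WL)^{-2\gamma}$ for dense networks. This is why an analysis with fixed horizon finds no advantage for sparsity.

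**Remark 1.** The proofs have three main parts.

- **Timed lookup.** We store strings in single neurons [Siegelmann and Sontag, 1995] and decode them by bit extraction [Bartlett et al., 2019]. The new step, Lemma 3, streams a table out of the weights and discards half of it for each address digit. Each digit therefore has its own deadline.
- **Prefetching.** With repeated labels, every argument of $g_v$ may be unknown while only few combinations remain possible. Nested minimum vertex covers index these combinations. The corresponding tables are updated by circuits, which Lemma 4 runs with a trade-off between weights and time in the spirit of Brent [1974].
- **States as parameters.** We adapt the sign count of Bartlett et al. [2019] by treating the state reached after each distinct past as $U$ extra parameters. This gives the two alternatives in (3.2). The passage from $L_2$ error to signs by sampling bump plateaus is known; see, for example, Huang et al. [2026].

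### 3.2 Error bounds for QR estimators

Let $\boldsymbol\beta(\ell)$ be the total variation distance between the joint law of the process at times $t\le0$ and $t\ge\ell$ and the product of the two marginal laws.

**Theorem 4.** Let Assumption 1 hold, let $f_0\in\mathcal H(\mathsf T,K)$, and suppose that $\boldsymbol\beta(\ell)\le C_0\exp(-c_0\ell^{r})$ for some $C_0,c_0,r>0$. Let $N\le n/2$ and $\varepsilon=n^{-\gamma/(2\gamma+1)}$. Take $(W_0,L_0,s_0)$ satisfying the hypotheses of Theorem 1 or Theorem 2, with $W_0\le s_0\le H$. Let $W,L,s,b$ be given by that theorem, and let $q$ be the number of leaves. Then the estimator (2.1) satisfies
$$\mathbb P\Big(\|\widehat f-f_0\|_{L_2(\Pi)}\ge c_7\,n^{-\gamma/(2\gamma+1)}(\log n)^{7+1/(2r)}\Big)\le\frac3n ,$$
where $c_7$ also depends on $l_0,\bar p,\underline p,C_0,c_0$ and $r$.

For simple trees, this is the familiar minimax rate up to logarithms. Conversely, fix a covariate law satisfying Assumption 2. By Theorem 3, no estimator with values in $\mathcal{SRNN}(W,L,K,s)$ attains this rate uniformly over $\mathcal H(\mathsf T,K)$ unless (3.2) holds up to logarithms. Thus (3.2) describes how far the network can be pruned.

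## 4 Application

Solving (3.2) with $U=s$, and then with $U=WL$ and $s\asymp W^2L$, gives the following consequence of Theorems 1–3.

**Corollary 1.** Let Assumption 2 hold, and let the depth be a sufficiently large constant multiple of $\log(1/\varepsilon)$. Up to powers of $\log(1/\varepsilon)$, the least number of nonzero weights with which SRNNs approximate $\mathcal H(\mathsf T,K)$ to accuracy $\varepsilon$ is
$$s_{\rm sparse}=\max_{v,a}\frac{H_v(a)}{1+a}.$$
If $\mathsf T$ is simple, the corresponding number of weights for dense RNNs is
$$s_{\rm dense}=\max_{v,a}\ \min\Big\{\frac{H_v}{1+a},\ \Big(\frac{H_v(a)}{1+a}\Big)^2\Big\}.$$

Table 1 evaluates these expressions for a single $\beta$-Hölder function. The FNN column is the classical rate. Since $s_{\rm dense}\le s_{\rm sparse}^2$, the quadratic gap in the last row is the largest possible.

| Lags of the arguments | FNN | Dense RNN | SRNN |
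|---|---|---|---|
| $0,\ 1$ | $M^2$ | $M^2$ | $M^2$ |
| $a,\ a+1$ | $M^2$ | $1+M^2/a$ | $1+M^2/a$ |
| $0,\ a$ | $M^2$ | $M^2$ | $M+M^2/a$ |
| $0,\ M,\ M^2,\dots,M^{t-1}$ | $M^t$ | $M^2$ | $M$ |

Table 1: Necessary and sufficient numbers of weights at logarithmic depth, up to logarithms. Here $M=\lceil\varepsilon^{-1/\beta}\rceil$, $a\ge1$ and $t\ge2$.

For an example with repeated labels, take
$$f_0(x)=g\big(g_1(x^{(N)},x^{(N-a)}),\ g_2(x^{(N)},x^{(N-2a)})\big),$$
where $g$ has smoothness $\beta$ and $g_1,g_2$ have smoothness $2\beta$. Neither argument of $g$ is known before the last step. Nevertheless, the root has matching number one at lags below $a$, so $s_{\rm sparse}\asymp M+M^2/a$.

## 5 Conclusion

The lags of a hierarchical interaction model determine both the size of the RNN it requires and the benefit of sparsity. Some questions remain open. For repeated labels together with a binding width constraint, we do not know whether Theorem 3 is sharp. The upper bounds require logarithmic depth, and their logarithmic factors are not optimized. They also use exact arithmetic on long digit strings, and we do not claim that training finds such networks. Finally, Theorem 4 concerns the finite class in (2.1), not minimization over all real weights.

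# Appendix

Appendix A proves the theorems, stating lemmas where they are first needed. Appendix B proves the lemmas.

## A Proofs of Theorems

**Signals.** We let networks run beyond time $N$ on zero inputs, which does not affect the prediction. A *signal* of layer $l$ is a sequence $(z_t)_{t\ge0}$ given by a fixed affine function of $O(1)$ coordinates of $\mathbf h_l^{(t)}$. It is *binary* if $z_t\in\{0,1\}$ for all $t$. At time $t$, a neuron can read signals of its own layer at time $t-1$ and signals of the layer below at time $t$. In particular, a nonnegative signal passes upward without delay at a cost of $O(1)$ weights per layer. Neurons without recurrent weights are called *memoryless*.

**Arithmetic.** Fix a power of two $\bar K\ge2K$ and set $h_v=2^{-\lceil\lambda/\beta_v\rceil}$. We represent in binary the points of
$$\mathbb G=2^{-\lambda}\mathbb Z\cap[-\bar K,\bar K),\qquad \mathbb G_v=h_v\mathbb Z\cap[-\bar K,\bar K).$$
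Since $\beta_v\ge1$, every $f_v$ is $O(1)$-Lipschitz and $\varepsilon\lesssim h_v$. Also, $h_v^{\beta_v}\le\varepsilon$.

For $\zeta\in[-\bar K,\bar K]^{t_v}$, let $p_{v,\zeta}$ be the Taylor polynomial of $g_v$ at $\zeta$ containing all terms of degree below $\beta_v$, with its monomial coefficients rounded to $2^{-\lambda}\mathbb Z$. It is described by $O(\lambda)$ bits. For $y,\tilde y$ in the same cube, Taylor's theorem gives
$$\|\tilde y-y\|_\infty\lesssim\varepsilon,\quad \|\zeta-y\|_\infty\lesssim h_v\quad\Longrightarrow\quad|p_{v,\zeta}(\tilde y)-g_v(y)|\lesssim\varepsilon.\tag{A.1}$$
This remains true after rounding $p_{v,\zeta}(\tilde y)$ to the nearest point of $\mathbb G$.

All Boolean circuits below have fan-in at most two. Schoolbook arithmetic evaluates and rounds such a polynomial with a circuit of size $O(\lambda^2)$ and depth $O(\lambda)$. This circuit occupies $O(\lambda)$ memoryless layers of width $O(\lambda^2)$, with $O(\lambda^3)$ weights.

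### A.1 Proof of Theorem 1

We use three lemmas, proved in Appendices B.1–B.3.

**Lemma 1** (Primitives)**.** Each of the following can be added to a layer using $O(1)$ neurons and weights.

(a) *Pulse:* the signal $\mathbb 1(t=T)$, for a given $T\ge0$.

(b) *Gate:* a binary signal whose value at $t\ge1$ is a given Boolean function of $O(1)$ binary signals of the layer at time $t-1$.

(c) *Delay and register:* for a binary signal $z$ of the layer and any $R\ge1$, the signals $z_{t-R}$ and $\sum_{j=1}^R2^{j-1}z_{t-j}$, where $z=0$ at negative times.

(d) *Tape:* if $z$ equals an integer $w\in[0,2^R)$ at time $T-1$ and is zero otherwise, a binary signal listing the $R$ digits of $w$ at times $T,\dots,T+R-1$, most significant first. Here $z$ may involve more neurons of the layer, at a cost of $O(1)$ weights each.

(e) *Latch:* for a $[0,1]$-valued signal $z$ of the layer below and $T\ge1$, the signal $z_T\mathbb 1(t\ge T)$.

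**Lemma 2** (Quantization)**.** There are a set $\mathcal X_0$ with $\mu(\mathcal X_0^c)\lesssim\varepsilon^2$ and $O(\lambda)$ initial layers of width $O(\lambda)$, with $O(\lambda^2)$ weights of $O(\lambda+\log N)$ digits, having the following property. For $x\in\mathcal X_0$ and each label $i$, they produce binary signals which, from the arrival of $x_i$ onward, are the digits of some $\tilde x_i\in\mathbb G$ with $|\tilde x_i-x_i|\le2\varepsilon$. On the cube, their outputs depend only on the labels.

**Lemma 3** (Timed lookup)**.** Let $m'\le m$ and $B$ be powers of two, let $T\in[N]$ and $\nu\ge1$, and let $\Theta:\{0,\dots,2^\nu-1\}\to\{0,1\}$. For $0\le e<\nu$, put
$$\ell_e=\min\Big\{\frac{2^e}{mB},\ \frac{2^\nu}{m'mB}\Big\}.$$
Suppose that $\nu$ binary signals equal the digits $y_e$ of $y=\sum_ey_e2^e$ at time $T$. Whenever $\ell_e\ge B$, suppose also that $T-6\ell_e\ge1$ and that signal $e$ equals $y_e$ throughout $[T-6\ell_e,T]$.

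Then $O(B)$ further layers of width $O(\nu m)$, chosen independently of $y$, output $\Theta(y)$ at time $T$. They have $O((\nu+m')mB)$ nonzero weights, each with $O(2^\nu/(m'mB)+\nu+\log N)$ digits.

*Proof of Theorem 1.* Let $U_0=\min\{s_0,W_0L_0\}$, and let $C_1\ge1$ be a large constant. Take $m,m',B$ to be the least powers of two that are at least
$$C_1U_0/L_0,\qquad s_0/U_0,\qquad L_0,$$
respectively. The hypotheses give $U_0^2\ge s_0L_0$, so $m'\le m$. Moreover, $m\lesssim W_0$ and $m'mB\lesssim s_0$.

• **Step 1: Schedule.** Let $a_v$ be the least lag in the subtree of $v$. Let $\operatorname{ht}(v)$ be its height, which is zero at leaves, and let $\bar h$ be the height of the root. Set
$$T_v=N-\lfloor a_v2^{-\operatorname{ht}(v)}\rfloor\in[N].$$
For a leaf this is the arrival time. A child $u$ of $v$ has $a_u\ge a_v$ and smaller height, so
$$T_v-T_u\ge\lfloor a_u2^{-\operatorname{ht}(u)}\rfloor-\lfloor a_u2^{-\operatorname{ht}(u)-1}\rfloor\ge\lfloor a_u2^{-\bar h}\rfloor.\tag{A.2}$$

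For every node $v$ we construct signals that, when $x\in\mathcal X_0$, are binary and represent from time $T_v$ onward a number $\tilde y_v\in\mathbb G$ with $|\tilde y_v-f_v(x)|\lesssim\varepsilon$. Lemma 2 does this for the leaves. We treat the internal nodes from the leaves upward, giving each its own consecutive layers.

• **Step 2: One node.** Round the children's values to $\mathbb G_v$, obtaining $\zeta\in\mathbb G_v^{t_v}$. Order the children by increasing $a_u$, and concatenate their digits into an address with the first child least significant. Apply Lemma 3 with $T=T_v$, in parallel, to each of the $O(\lambda)$ bits of $\zeta\mapsto p_{v,\zeta}$.

To check its hypothesis, let digit $e$ belong to the $k$-th child $u$. Simplicity gives $\kappa_v(a_u)\ge k$ and $\kappa_v=t_v$. Hence $2^e\le CH_v(a_u)$ and $2^\nu\le CH_v$, with $C$ independent of $C_1$. By (3.2),
$$\ell_e\le\frac C{C_1}\min\Big\{\frac{H_v(a_u)}{U_0},\frac{H_v}{s_0}\Big\}\le\eta(L_0+a_u),\qquad\eta=C/C_1.$$
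Choose $C_1$ so that $12\eta\le2^{-\bar h-1}$. If $\ell_e\ge B\ge L_0$, then $a_u\ge2^{\bar h}L_0$, and therefore
$$6\ell_e\le12\eta a_u\le a_u2^{-\bar h-1}\le\lfloor a_u2^{-\bar h}\rfloor\le T_v-T_u$$
by (A.2). The digit is thus available early enough.

Evaluate the retrieved polynomial at $(\tilde y_u)_u$ and round to $\mathbb G$. By (A.1), the result at time $T_v$ is within $O(\varepsilon)$ of $f_v(x)$. Clip each output digit to $[0,1]$ and latch it at $T_v$. This completes the induction.

• **Step 3: Output and size.** Let $y$ be the number represented at the root, and let $K'=2^{-\lambda}\lfloor2^\lambda K\rfloor$. Output
$$\sigma(y)-\sigma(y-K')-\sigma(-y)+\sigma(-y-K').$$
This is bounded by $K$ for all inputs and times, and
$$\|f-f_0\|^2_{L_2(\mu)}\lesssim\varepsilon^2+\mu(\mathcal X_0^c)\lesssim\varepsilon^2.$$

Since $\nu=O(\lambda)$, the lookups have width $O(\lambda^2W_0)$, depth $O(L_0)$ and $O(\lambda^2s_0)$ weights. Quantization, arithmetic and passing digits upward add depth $O(\lambda)$, width $O(\lambda^2)$ and $O(\lambda^3+\lambda L_0)$ weights. These are absorbed because $\lambda\le L_0\le s_0$. Identity layers make the depth exactly $c_3L_0$. The digit bound and the dependence on labels follow from Lemmas 2 and 3. □

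### A.2 Proof of Theorem 2

We say that $m$ binary signals *show* an $m\times R$ array at time $T$ if signal $p$ at time $T+r$ equals entry $(p,r)$, for $0\le p<m$ and $0\le r<R$.

**Lemma 4** (Streaming a circuit)**.** Let $m,R$ be powers of two and $S=mR$. Consider a circuit of depth $E\ge1$ whose numbers of inputs, gates and outputs are each at most $S/16$. Assign its inputs to distinct array positions, and likewise its outputs. There is $\Lambda=O(RE\log^2S)$ with the following property.

If signals of a layer show an array containing the inputs at a given time $T\ge1$, then $O(mE\log^2S)$ additional neurons and weights in that layer show an array containing the outputs at time $T+\Lambda$. The weights have $O(R+\log(T+\Lambda))$ digits.

*Proof of Theorem 2.* Let $a_1>\dots>a_J=0$ list the lags of the labels together with zero, so that $J=O(1)$. Let $I_j$ be the set of labels of lag at most $a_j$. Put $\bar H_j=\max_vH_v(a_j)$ and $s_1=\min\{s_0,H\}$. Since $W_0=s_0$, condition (3.2) gives
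$$\bar H_j\le s_1(L_0+a_j).\tag{A.3}$$
Fix $x\in\mathcal X_0$.

• **Step 1: Nested covers.** For a set $D$ of children of $v$, let $\Gamma_j(D)$ be the labels in $I_j$ that occur in their subtrees. Put $F_j(D)=|\Gamma_j(D)|-|D|$. The deficiency form of Hall's theorem [Ore, 1955] states that
$$\kappa_v(a_j)=t_v+\min_DF_j(D).$$
A standard submodularity argument makes the minimizers nested. If $D$ minimizes $F_j$ and $D'$ minimizes $F_{j+1}$, then
$$\begin{aligned}F_{j+1}(D\cup D')-F_{j+1}(D')&=|\Gamma_{j+1}(D)\setminus\Gamma_{j+1}(D')|-|D\setminus D'|\\&\le|\Gamma_j(D)\setminus\Gamma_j(D\cap D')|-|D\setminus D'|\\&=F_j(D)-F_j(D\cap D')\le0.\end{aligned}$$
We may therefore choose minimizers $D_{v,1}\subseteq\dots\subseteq D_{v,J}$.

• **Step 2: Tables.** With $D=D_{v,j}$, an *address* for $(v,j)$ is a tuple
$$\omega=\big((y_u)_{u\notin D},\ (x'_i)_{i\in\Gamma_j(D)}\big)$$
with entries in $\mathbb G_v$. It has $\kappa_v(a_j)$ entries, so there are $O(\bar H_j)$ addresses.

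Define $\Phi_{v,j}(\omega)\in\mathbb R^{t_v}$ as follows. For $u\notin D$, its $u$-th coordinate is $y_u$. For $u\in D$, it is $f_u$ evaluated at $x'$ on $\Gamma_j(D)$ and at the true $x$ outside $I_j$. These values cover all labels below $u$.

A table for $(v,j)$ is *valid* if its entry at each $\omega$ is some $p_{v,\zeta}$ with $\|\zeta-\Phi_{v,j}(\omega)\|_\infty\lesssim h_v$. The constant may depend on $j$. Since $I_1$ contains all labels, valid tables for $j=1$ can be chosen independently of $x$.

Valid tables at stage $j$ allow us to compute every $f_v(x')$ to accuracy $O(\varepsilon)$, for any $x'\in[-\bar K,\bar K]^{I_1}$ that agrees with $x$ outside $I_j$ and is given to accuracy $O(\varepsilon)$. Indeed, proceed upward through the tree. At $v$, round to $\mathbb G_v$ the computed values of the children outside $D$ and the given coordinates in $\Gamma_j(D)$. By Lipschitz continuity, the resulting address satisfies
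$$\|\Phi_{v,j}(\omega)-(f_u(x'))_u\|_\infty\lesssim h_v.$$
Evaluate the entry at $\omega$ on the computed values of all children and apply (A.1).

• **Step 3: Updating the tables.** Write $D=D_{v,j}$ and $D'=D_{v,j+1}$, and let $\omega'$ be an address for $(v,j+1)$. Extend its coordinates $x'_i$ by the true $x_i$ outside $I_{j+1}$, and by zero on $I_{j+1}\setminus\Gamma_{j+1}(D')$. Then $x'$ agrees with $x$ outside $I_j$, so Step 2 approximates $f_u(x')$ for every child $u$.

Form an address $\omega$ for $(v,j)$ from three parts:

- the entries $y_u$ of $\omega'$, for $u\notin D'$;
- the rounded approximations of $f_u(x')$, for $u\in D'\setminus D$;
- the rounded approximations of $x'_i$, for $i\in\Gamma_j(D)$.

Because $D\subseteq D'$, a comparison of coordinates gives $\|\Phi_{v,j}(\omega)-\Phi_{v,j+1}(\omega')\|_\infty\lesssim h_v$. Copying the entry at $\omega$ to $\omega'$ thus produces a valid table. The update needs only the old tables and the numbers $\tilde x_i$ of lag at least $a_j$.

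Perform the update for all $v$ and $\omega'$ in parallel. It consists of $O(1)$ rounds of arithmetic and of batch lookups. Each batch has $O(\bar H_j)$ queries into a table with $O(\bar H_j)$ entries, and we implement it by sorting, as in Nassimi and Sahni [1981]. Sort entries and queries together by address, placing an entry before its queries. Copy each entry to the queries following it by repeated doubling, and then sort back by original position.

Batcher's [1968] network sorts $k$ records with $O(\log^2k)$ levels of $O(k)$ comparators. Our records have $O(\lambda)$ bits, and $\log\bar H_j\lesssim\lambda$. Hence update $j$ is a circuit of depth $O(\lambda^3)$ with at most $Z_j=C\bar H_j\lambda^3$ inputs, gates and outputs. We take $C$ large enough that the stage-$j$ tables also occupy at most $Z_j$ bits, for every $j\le J$. In the first update, the old tables are constant gates.

• **Step 4: Schedule.** Let $m$ be the least power of two that is at least $C_1s_1\lambda^8$. Let $R_j\ge1$ be the least power of two with $mR_j\ge16Z_j$. The sequence $R_j$ is nonincreasing. Let $\Lambda_j$ be the delay of update $j$ given by Lemma 4. By (A.3), with $C$ independent of the large constant $C_1$,
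$$R_j\le1+\frac{C(L_0+a_j)}{C_1\lambda^5},\qquad\Lambda_j\le CR_j\lambda^5\log^2C_1.$$
Let $k$ be the first index with $a_k\le C_1L_0\lambda^4$. Then $R_k\lesssim L_0$. For $j<k$ we have $a_j>C_1L_0\lambda^4\ge C_1\lambda^5$, so $R_j\lambda^5\le Ca_j/C_1$. Taking $C_1$ large gives
$$R_j\le a_j/2,\qquad\Lambda_j\le a_j/(2J)\qquad(j<k).$$

Suppose that $k>1$. Set $T_k=N-R_k$ and $T_j=T_{j+1}-\Lambda_j$ for $j<k$. Then $T_j\ge N-a_j\ge1$, so the covariates needed by update $j$ have arrived by time $T_j$.

Chain updates $1,\dots,k-1$ in one recurrent layer, starting update $j$ at $T_j$. Each update writes the stage-$(j+1)$ tables consecutively into the first $R_{j+1}$ columns of the first $m/2$ rows. The $O(\lambda)$ covariate digits enter each update through separate rows among the other $m/2$. Attach registers of length $R_k$ to the last outputs.

At time $N$, this layer holds valid stage-$k$ tables in at most $m$ integers below $2^{R_k}$. It uses $O(m\lambda^5)$ neurons and weights. If $k=1$, biases supply these integers directly.

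• **Step 5: Final evaluation.** Run the evaluation of Step 2 at time $N$ with $x'=x$, giving each node its own consecutive layers. Pass the signals of Lemma 2 upward through all layers. Immediately before the lookup of each node, insert a separate copy of the recurrent layer of Step 4, so that the tables need not be carried upward.

The row and column of each required bit are obtained from the address by integer arithmetic. Steps 2 and 3 of Appendix B.3 retrieve that bit with depth $O(R_k)$ and $O(m\lambda+R_k)$ weights. The $O(\lambda)$ bits of an entry are retrieved in parallel.

The depth is $O(L_0)$, and the total number of neurons and weights is $O(m\lambda^5+\lambda L_0)=O(\lambda^{13}s_0)$. The weights have $O(R_1+\lambda+\log N)$ digits, where $R_1\lesssim1+H/s_0$. Clip the output as in Appendix A.1. □

### A.3 Proof of Theorem 3

**Lemma 5** (Sign patterns with few pasts)**.** Let $0\le a<N$. Suppose that the first $N-a-1$ columns of the windows $X_1,\dots,X_{n_1}$ form at most $n_0$ distinct matrices. Then
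$$\log\big|\{(\mathbb 1(f(X_i)>0))_{i\le n_1}:f\in\mathcal{SRNN}(W,L,K,s)\}\big|\lesssim(s+Un_0)(L+a)\log\big(2n_1s(L+a)\big).$$

*Proof of Theorem 3.* Suppose that the worst-case error is less than $\varepsilon$, where $\varepsilon$ is below a small constant. Fix $v$ and $a$ with $k=\kappa_v(a)\ge1$, and write $\kappa=\kappa_v$ and $\beta=\beta_v$.

• **Step 1: A family of targets.** Enlarge a matching of size $k$ at lag $a$ to a matching of size $\kappa$ by augmenting paths. This never unmatches a vertex. The resulting set $I$ of $\kappa$ coordinates therefore contains exactly $k$ of lag at most $a$, which we call recent.

Fix a smooth $\phi:\mathbb R^\kappa\to[0,1]$ that is supported in $(0,1)^\kappa$ and equals one on $[1/4,3/4]^\kappa$. There is a constant $\eta>0$ such that, for every integer $M\ge1$, the class $\mathcal H(\mathsf T,K)$ contains functions which equal, on the cube,
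$$f_\omega(x)=\eta M^{-\beta}\sum_{z\in\{0,\dots,M-1\}^\kappa}\omega_z\,\phi(Mx_I-z),\qquad\omega_z\in\{-1,1\}.$$

To see this, let $\iota$ be smooth and compactly supported, with $\iota(y)=y$ on $[-1,1]$. The paths from the matched leaves to the matched children are disjoint. Along these paths, and along the path above $v$, let each node apply a small constant multiple of $\iota$ to the appropriate argument. The matched children then output fixed positive multiples of their coordinates. Take $g_v$ to be the correspondingly rescaled sum of bumps, and set all remaining components to zero. The bumps have disjoint supports, so a small constant factor puts $g_v$ in its Hölder ball, with $|g_v|\le1$, uniformly in $M$ and $\omega$.

• **Step 2: Sampling with few pasts.** Let $E_z=\{x:Mx_I-z\in[1/4,3/4]^\kappa\}$, and split $z=(z',z'')$ into its old and recent parts. For each $z'$, draw one past, consisting of the first $N-a-1$ columns, from $\mu$ conditioned on the constraints given by $z'$. For each $z''$, complete this past to a window $X_z$ by drawing from $\mu$ conditioned on that past and on the constraints given by $z''$. There are $n_1=M^\kappa$ windows and at most $n_0=M^{\kappa-k}$ pasts.

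By Assumption 2 and successive conditioning, the two conditioning events have probabilities at least $(\pi_0/2M)^{\kappa-k}$ and $(\pi_0/2M)^k$. Thus the law of $X_z$ has density at most $(2M/\pi_0)^\kappa\mathbb 1_{E_z}$ with respect to $\mu$.

For each $\omega$, fix a network function $\tilde f_\omega$ within $\varepsilon$ of $f_\omega$. If $\mathbb 1(\tilde f_\omega(X_z)>0)\ne\mathbb 1(\omega_z=1)$, the error at $X_z$ is at least $\eta M^{-\beta}$. The sets $E_z$ are disjoint, so the expected number of such mistakes is at most
$$\eta^{-2}M^{2\beta}(2/\pi_0)^\kappa\varepsilon^2\,n_1 .$$
Take $M=\lfloor c\varepsilon^{-1/\beta}\rfloor$, with $c$ small enough that this is at most $n_1/8$. We may assume that $M\ge16$.

For some realization of the windows, the average number of mistakes over $\omega$ is at most $n_1/8$. At least half of all $\omega$ then have at most $n_1/4$ mistakes. By Hoeffding's inequality, a Hamming ball of radius $n_1/4$ has at most $2^{n_1}e^{-n_1/8}$ points. The networks therefore realize at least $e^{n_1/8}/2\ge e^{n_1/16}$ sign patterns.

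• **Step 3: Comparison.** Lemma 5 yields
$$M^\kappa\lesssim(s+UM^{\kappa-k})(L+a)\log\big(2M^\kappa s(L+a)\big).$$
Either $s(L+a)\ge M^\kappa$, or the logarithm is $O(\log(1/\varepsilon))$. In both cases,
$$s(L+a)\gtrsim\frac{\varepsilon^{-\kappa/\beta}}{\log(1/\varepsilon)}\qquad\text{or}\qquad U(L+a)\gtrsim\frac{\varepsilon^{-k/\beta}}{\log(1/\varepsilon)}.$$
Since $v$ and $a$ were arbitrary, $\delta\lesssim\varepsilon\log^{\bar\beta}(1/\varepsilon)$. As $0<\delta\le1$, this is false for $\varepsilon=c_6\delta/\log^{\bar\beta}(2/\delta)$ when $c_6$ is small enough. □

### A.4 Proof of Theorem 4

Write $\mathcal F$ for the class in (2.1), and $D_f=\|f-f_0\|_{L_2(\Pi)}$. Theorem 1 or 2 provides $f^*\in\mathcal F$ with $D_{f^*}\lesssim\varepsilon$. Counting the positions and values of the nonzero weights gives
$$\log|\mathcal F|\lesssim s(b+\log n)\lesssim H(\log n)^{14}=n\varepsilon^2(\log n)^{14}.\tag{A.4}$$

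Let $\psi_t(f)$ be the check loss of $f$ at time $t$ minus that of $f_0$. Then $|\psi_t(f)|\le2K$ and $\mathbb E\psi_t(f)^2\le D_f^2$. By Lemma 6 of Yu et al. [2025], Assumption 1 implies $\mathbb E\psi_t(f)\asymp D_f^2$ for all $f$ bounded by $K$, with constants depending only on $K,l_0,\bar p,\underline p$.

We combine the coloring method of Janson [2004] with the blocking method of Yu [1994]. The variable $\psi_t(f)$ is a function of $O_t=(\mathbf x_{t-a},y_{t-a})_{a\in A}$, for a set $A=A_f$ of at most $2q+1$ lags that contains zero. There are at most $n^{2q}$ such sets. Fix one, and choose $\ell\asymp(\log n)^{1/r}$ with $2n^{2q+2}\boldsymbol\beta(\ell)\le1/n$.

Join distinct $t,t'\in\{N,\dots,n\}$ when the sets $t-A$ and $t'-A$ are at distance less than $\ell$. This graph has maximum degree less than $\chi=2\ell(2q+1)^2$, so it has a proper coloring with at most $\chi$ colors.

Split $A$ into clusters at its gaps of length at least $\ell$. As $t$ ranges over one color class, the translated clusters are at mutual distance at least $\ell$. They cannot interleave, because their internal gaps are less than $\ell$. There are at most $n$ of them. Induction on the definition of $\boldsymbol\beta$ shows that the joint law of the observations on these clusters is within $n\boldsymbol\beta(\ell)$ of the product of the cluster laws. The product of the laws of the $O_t$ is also within $n\boldsymbol\beta(\ell)$ of that product. Hence the $O_t$ in a color class may be treated as independent at a total variation cost of $2n\boldsymbol\beta(\ell)$.

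Put $w=\log(n^2|\mathcal F|)$. For a class of $k$ independent terms, Bernstein's inequality bounds the absolute centered sum by $D_f\sqrt{2kw}+3Kw$, except with probability $2e^{-w}$. For each $A$ and each color, take a union bound over the functions with $A_f=A$, and then pay the total variation cost once. There are at most $n$ nonempty colors, so the total failure probability is at most $3/n$.

Summing over colors and using $N\le n/2$, we obtain, simultaneously for all $f\in\mathcal F$,
$$\Big|\frac1{n-N+1}\sum_{t=N}^n\big(\psi_t(f)-\mathbb E\psi_t(f)\big)\Big|\lesssim D_f\sqrt{\Delta}+\Delta,\qquad\Delta=\chi w/n .$$
Comparing $\widehat f$ with $f^*$ gives $D_{\widehat f}^2\lesssim\varepsilon^2+(D_{\widehat f}+\varepsilon)\sqrt\Delta+\Delta$. By (A.4),
$$D_{\widehat f}^2\lesssim\varepsilon^2+\Delta\lesssim\varepsilon^2(\log n)^{14+1/r}.\qquad\square$$

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

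(a) The neuron $k_t=\sigma(k_{t-1}+1)$ equals $t$. For $j\ge0$, the neuron $\sigma(k_{t-1}+1-j)$ equals $\sigma(t-j)$, including at $t=0$. For $T\ge1$ we have $\mathbb 1(t\ge T)=\sigma(t-T+1)-\sigma(t-T)$, and for $T=0$ this indicator is constant. A pulse is the difference of two such indicators.

(b) For each satisfying assignment, use a neuron $\sigma(1-\mathrm{dist})$, where $\mathrm{dist}$ is the Hamming distance to that assignment. This distance is affine in the binary inputs. Add these neurons. Reading from the layer below instead gives a memoryless gate.

(c), (d) Set $w_0=0$ and
$$o_t=\sigma(w_t-2^{R-1}+1)-\sigma(w_t-2^{R-1}),\qquad w_{t+1}=2w_t-2^Ro_t+z_t .$$
The neuron $\sigma(w_t)$ and the two neurons in $o_t$ realize this recursion, and all three vanish at time zero. In both cases $w_t$ is an integer in $[0,2^R)$ and $o_t$ is its leading digit. The update removes that digit, shifts the others and adds $z_t$. In (c), induction gives $w_t=\sum_{j=1}^R2^{j-1}z_{t-j}$ and $o_t=z_{t-R}$. In (d), $w_T=w$, and its digits then appear in order.

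(e) Using the pulse at $T-1$, form the neuron $e_t=\sigma(z_t-1+\mathbb 1(t-1=T-1))$, which equals $z_T\mathbb 1(t=T)$. Let $e'_t=\sigma(e'_{t-1}+e_{t-1})$. The required signal is $e_t+e'_t$. □

### B.2 Proof of Lemma 2

Latch each label at its arrival time. Let $\alpha=2^{-2\lambda}$. For a shift $\vartheta\in\{0,\alpha,\dots,1-\alpha\}$, put $y=(2^\lambda-1)x_i+\vartheta\in[0,2^\lambda)$. Call $x_i$ bad if the fractional part of $y$ lies in $(1-\alpha,1)$. Each value is bad for at most one shift. By averaging, there is a shift for which the probability that some label is bad is $O(\alpha)=O(\varepsilon^2)$. Let $\mathcal X_0$ be the complementary event.

For $e=\lambda-1,\dots,0$, use memoryless layers to compute
$$o_e=\alpha^{-1}\big(\sigma(y-2^e+\alpha)-\sigma(y-2^e)\big),\qquad y\leftarrow y-2^eo_e .$$
If $x_i$ is not bad, then $o_e=\mathbb 1(y\ge2^e)$ at every step, since the fractional part is preserved. The number $\tilde x_i=2^{-\lambda}\sum_e2^eo_e$ is within $2^{1-\lambda}\le2\varepsilon$ of $x_i$. Before arrival the latch holds zero, which is never bad, so the signals are binary at all times. □

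### B.3 Proof of Lemma 3

Let $V=\lceil2^\nu/(m'mB)\rceil$ and $R=\min\{V,B\}$. Both are powers of two. Divide the address into five fields:
$$y=r+Rp+Rmk+RmBj+VmBi,$$
where $r<R$, $p<m$, $k<B$, $j<V/R$ and $i<m'$. If $2^\nu<m'mB$, missing digits are read as zero, and components used by no address are omitted.

Let $w(i,k,p)$ be the $V$-digit integer whose digit number $r+Rj$, counted from the most significant and starting at zero, is $\Theta(y)$. Let $w(i,k,p;j)$ be its $j$-th block of $R$ digits. The address signals are passed upward through all layers.

• **Step 1: Loading and halving.** For each $k'<B$, we use a separate group of $O(1)$ layers to produce, at time $T$, the $m$ integers $w(i,k',p';j)$ with $p'<m$.

If $V\le B$, then $j=0$. Compute the $m'$ indicators $\mathbb 1(i=i')$ by memoryless neurons, as in Lemma 1(b). Then form $\sum_{i'}w(i',k',p')\mathbb 1(i=i')$ for each $p'$.

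If $V>B$, then $R=B$ and $V=R2^I$ with $I\ge1$. We use one recurrent layer. Put $T_0=T-I-V$. The leading address digit has $\ell_e\ge V/2\ge B$, so $T_0-2\ge T-3V\ge1$. The digits of $i$ have $\ell_e=V$ and are therefore correct at time $T_0-2$.

For each $i'$, apply $\sigma$ to the pulse at $T_0-2$ minus the Hamming distance between those digit signals and $i'$. The resulting neuron equals $\mathbb 1(i=i')$ at time $T_0-1$ and is zero otherwise. Feed the combinations of these neurons with coefficients $w(i',k',p')$ into $m$ tapes. Tape $p'$ emits the word $w(i,k',p')$, ending at time $T-1-I$.

Now take $h=I-1,\dots,0$ in turn, and put $\ell=R2^h$. Suppose that a signal carries a word of length $2\ell$ ending at time $T-2-h$. During $[T-1-h-\ell,\ T-2-h]$, the signal carries the second half of the word, and its $\ell$-step delay carries the first half. A gate controlled by digit $h$ of $j$ selects one of them. This gives a word of length $\ell$ ending at time $T-1-h$.

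The control digit has $\ell_e=\ell\ge B$. It is read no earlier than $T-2\ell$, so it is correct. After the last halving, a register of length $R$ holds $w(i,k',p';j)$ at time $T$.

In either case, a group uses $O(\nu m)$ neurons and $O((\nu+m')m)$ weights.

• **Step 2: Selection.** Directly after each group, replace the integer $w$ with indices $(k',p')$ by $\sigma(w-2^R\,\mathrm{dist})$, where $\mathrm{dist}$ is the Hamming distance between $(k,p)$ and $(k',p')$. This costs $O(\nu)$ weights per integer. Add the results to a running sum that is passed upward. After the last group, the sum at time $T$ is $w(i,k,p;j)$.

• **Step 3: Extraction.** Carry $r$ in one neuron. For $r'=0,\dots,R-1$, use $O(1)$ memoryless layers to compute the leading digit $o$ of the current integer $w$ as in Appendix B.1, replace $w$ by $2w-2^Ro$, and add $\sigma(o-|r-r'|)$ to an accumulator. The final value is $\Theta(y)$. This uses $O(R)$ layers and weights, and $R\le B$.

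Summing the costs gives the stated size. Every weight has $O(V+\nu+\log N)$ digits. □

### B.4 Proof of Lemma 4

Index the array by $i=pR+r$. An *exchange step* fixes one $e$ and simultaneously replaces each entry $z_i$ by $\varphi_i(z_i,z_{i\oplus2^e})$. Here $\oplus$ is bitwise addition modulo two, and the $\varphi_i$ are prescribed Boolean functions. By the theorem of Beneš [1964], every permutation of $S$ entries is a composition of $2\log_2S-1$ such steps.

• **Step 1: Reduction to exchange steps.** Put $Z=S/16$. Replace each fan-out by a balanced tree of copy gates, each with one input and two outputs. The new circuit has at most $4Z$ gates, at most $6Z$ wires, and depth $O(E\log S)$.

Evaluate it level by level, keeping each computed but unused wire in its own cell. For a given level, permute the cells so that each gate has its own pair $\{2i,2i+1\}$ containing its inputs, with spare cells as needed. There is room because $8Z+6Z\le S$. One exchange step with $e=0$ then evaluates the level. A final permutation places the outputs. In total there are $O(E\log^2S)$ exchange steps.

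• **Step 2: One exchange step.** Suppose that the array is shown at time $T'$. At time $T'+R+r$, entry $(p,r)$ is available on signal $p$ delayed by $R$. If $2^e\ge R$, its partner is on one other fixed signal, also delayed by $R$. If $2^e<R$, its partner is on signal $p$ delayed by $R-2^e$ or $R+2^e$.

The new entry is therefore a Boolean function of at most three delayed signals, with a truth table that depends on $r$. Eight tapes of length $R$, each loaded by a multiple of a pulse, supply this truth table. One gate with eleven inputs evaluates it.

The new array is shown at time $T'+R+1$, at a cost of $O(m)$ neurons and weights. All signals passed to the next step are binary at all times, so the steps can be chained. Multiplying by the number of steps proves the lemma. □

### B.5 Proof of Lemma 5

A hidden neuron or input-layer coordinate with no nonzero incoming weight or bias is identically zero and can be deleted. At most $s$ units remain, of which at most $U$ are hidden. Assigning these units to layers and placing at most $s$ weights gives $\exp(O(s\log(s+L+d)))$ architectures, up to relabelling. Fix one of them.

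For each distinct past, regard the hidden state at time $N-a-1$ as at most $U$ free real variables. This can only enlarge the set of sign patterns. Together with the weights, and after padding, there are $p=s+Un_0$ variables.

Give level $l+j$ to a neuron of layer $l$ at time $N-a+j$, for $0\le j\le a$. There are $L+a$ levels, each containing at most $U$ neurons per window. A neuron reads only the preceding level, the free state and the input layer. Once the signs at all lower levels are fixed on all windows, the preactivations at level $e$ are polynomials of degree at most $e+1$ in the $p$ variables. Once all signs are fixed, the outputs are polynomials of degree at most $L+a+2$.

By Lemma 17 of Bartlett et al. [2019], $M\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $2(2\mathrm eMD/p)^p$ sign patterns. Each level has at most $n_1U\le n_1p$ preactivations, and there are $n_1$ outputs. Each of the $L+a$ levels, and then the output, thus multiplies the number of patterns by at most
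$$2\big(2\mathrm e\,n_1(L+a+2)\big)^p .$$
Multiplying these $L+a+1$ factors and the number of architectures gives the bound. □
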